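# Exponential family tensor block model: a short proof of clustering accuracy

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy

Let $\mathcal Y\in\mathbb R^{d_1\times\cdots\times d_K}$ have independent entries, indexed by $i=(i_1,\dots,i_K)$, with

$$\mathbb E[\mathcal Y]=f(\Theta),\qquad \Theta=\mathcal C\times_1\boldsymbol M_1\times_2\cdots\times_K\boldsymbol M_K .$$

Here $\mathcal C=[\![c_{r_1,\dots,r_K}]\!]\in\mathbb R^{R_1\times\cdots\times R_K}$ is the core and the $\boldsymbol M_k\in\{0,1\}^{d_k\times R_k}$ are membership matrices. The entry $\mathcal Y_i$ has density $\exp\{y\Theta_i-b(\Theta_i)\}$ with respect to a fixed measure, so $f=b'$ is the mean and $b''$ is the variance. We take $b$ finite on $\mathbb R$, which is automatic for sub-Gaussian entries. The log-likelihood and its profile are

$$\mathcal L(\Theta')=\langle\mathcal Y,\Theta'\rangle-\sum_i b(\Theta'_i),\qquad F(\{\boldsymbol M'_k\})=\sup_{\mathcal C'}\mathcal L(\mathcal C'\times_1\boldsymbol M'_1\times_2\cdots\times_K\boldsymbol M'_K).$$

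The MLE $\{\hat{\boldsymbol M}_k\}$ maximizes $F$ over all memberships, or over any subfamily containing the true one. The fitted core is unrestricted.

Write $D^{(k)}_{qr}$ for the fraction of mode-$k$ indices with true label $q$ and estimated label $r$. The misclassification rate and the gap are

$$MCR(\hat{\boldsymbol M}_k,\boldsymbol M_k)=\max_{r,\;q\ne q'}\min\{D^{(k)}_{qr},D^{(k)}_{q'r}\},$$

$$\delta=\min_k\ \min_{r_k\ne r_k'}\ \max_{(r_j)_{j\ne k}}\big(f(c_{r_1,\dots,r_k,\dots,r_K})-f(c_{r_1,\dots,r'_k,\dots,r_K})\big)^2 .$$

We prove the following theorem of Hu [1], with an explicit constant, by evaluating the likelihood halfway between the truth and a competitor.

**Theorem 1.1.** *In the exponential family model above, assume that every true cluster has proportion at least $\tau>0$, and that $b''\le a_2$ between the smallest and largest entries of $\mathcal C$. Assume also that $\mathbb E e^{u(\mathcal Y_i-f(\Theta_i))}\le e^{\sigma^2u^2/2}$ for all $i$ and all real $u$. Then, for each mode $k$ and each $\epsilon\in[0,1]$,*

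$$\mathbb P\big(MCR(\hat{\boldsymbol M}_k,\boldsymbol M_k)\ge\epsilon\big)\le 2^{1+\sum_k d_k}\exp\left(-\frac{C\epsilon^2\tau^{3K-2}\delta^2\prod_k d_k}{\sigma^2a_2^2\|\mathcal C\|_{\max}^2}\right),\tag{1}$$

*with $C=1/384$.*

The lower variance bound $a_1$ of [1] is not needed. The upper bound is worded in [1] at the true entries, but the proof there applies it between them, and we have stated it accordingly. Section 2.3 shows that a bound at the true entries alone gives no absolute constant.

*Proof.* We may assume $\epsilon,\delta>0$ and $k=1$. Put $N=\prod_kd_k$, $R=\prod_kR_k$, and

$$J(s,t)=b(s)+b(t)-2b\Big(\frac{s+t}2\Big),\qquad \Delta=\frac{\epsilon\tau^{K-1}\delta N}{8a_2}.$$

Fix nonrandom memberships $\{\boldsymbol M'_k\}$ with $MCR(\boldsymbol M'_1,\boldsymbol M_1)\ge\epsilon$, and let $\Theta'$ be any block tensor with these memberships. The two scalar lemmas that we use are proved afterwards.

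1. *Pair the entries.* Some cluster of $\boldsymbol M'_1$ contains at least $\epsilon d_1$ indices from each of two true clusters $q\neq q'$. Match them into at least $\epsilon d_1$ disjoint pairs. Choose labels on the other modes at which the squared gap between $q$ and $q'$ is at least $\delta$, and extend each pair by every $(i_2,\dots,i_K)$ with those true labels.

   This gives at least $\epsilon\tau^{K-1}N$ disjoint pairs of entries $i,j$ with $\Theta'_i=\Theta'_j$ and $(f(\Theta_i)-f(\Theta_j))^2\ge\delta$. Since $J\ge0$, Lemma 1 applied to each pair yields

   $$\sum_iJ(\Theta_i,\Theta'_i)\ge\Delta.\tag{2}$$

2. *Pass to the midpoint.* Call a nonempty intersection of a true block with a block of $\{\boldsymbol M_k'\}$ a *cell*. There are at most $R^2$ cells. For each cell $S$, let

   $$W_S=\sup_{t}\sum_{i\in S}\big[(t-\Theta_i)\mathcal Y_i-b(t)+b(\Theta_i)\big].$$

   Both $\Theta$ and $\bar\Theta=(\Theta+\Theta')/2$ are constant on cells. Hence

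   $$\mathcal L(\Theta')-\mathcal L(\Theta)=2\big[\mathcal L(\bar\Theta)-\mathcal L(\Theta)\big]-\sum_iJ(\Theta_i,\Theta'_i)\le2\sum_SW_S-\Delta.\tag{3}$$

   The right side does not involve the core of $\Theta'$. If $\{\boldsymbol M'_k\}$ is the MLE, then $F(\{\boldsymbol M'_k\})\ge\mathcal L(\Theta)$, and so $\sum_SW_S\ge\Delta/2$. The $W_S$ are independent, and $\mathbb Ee^{W_S/2}\le3$ by Lemma 2. Markov's inequality and a union bound over the memberships give

   $$p:=\mathbb P\big(MCR(\hat{\boldsymbol M}_1,\boldsymbol M_1)\ge\epsilon\big)\le3^{R^2}\Big(\prod_kR_k^{d_k}\Big)e^{-\Delta/4}.\tag{4}$$

3. *Weaken (4) to (1).* Let $\rho=\tau^{2K-1}/3$. Since $R_k\le\min\{d_k,1/\tau\}$, we have $\rho R^2\le d_1/3$ and $\rho\log_2R_k\le1/3$. Therefore

   $$p\le p^{\rho}\le2^{\sum_kd_k}\exp\left(-\frac{\epsilon\tau^{3K-2}\delta N}{96a_2}\right).\tag{5}$$

   Take core entries $\theta<\theta'$ with $g=f(\theta')-f(\theta)\ge\sqrt\delta$, and put $u=\theta'-\theta\le 2\|\mathcal C\|_{\max}$. Sub-Gaussianity at $\theta$ and at $\theta'$ gives

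   $$b(\theta')-b(\theta)-uf(\theta)\le\tfrac12\sigma^2u^2,\qquad b(\theta)-b(\theta')+uf(\theta')\le\tfrac12\sigma^2u^2 .$$

   Adding these shows $g\le\sigma^2u$. Also $g\le a_2u$, so $\delta\le4\sigma^2a_2\|\mathcal C\|_{\max}^2$. Multiplying the exponent in (5) by $\epsilon\delta/(4\sigma^2a_2\|\mathcal C\|_{\max}^2)\le1$ gives (1). $\square$

**Lemma 1.** *If $b$ is convex and $b''\le a_2$ on $[\theta,\theta']$, then for every $t$,*

$$J(\theta,t)+J(\theta',t)\ge\frac{(f(\theta')-f(\theta))^2}{8a_2}.$$

*Proof.* The function $J$ is symmetric, and for $s\le t$,

$$J(s,t)=\int_0^{(t-s)/2}\big[f(t-u)-f(s+u)\big]\,du .$$

As $f$ is nondecreasing, enlarging $[s,t]$ cannot decrease this integral. So we may assume $t\in[\theta,\theta']$.

Put $x=f(t)-f(\theta)$ and $y=f(\theta')-f(t)$. For $s=\theta$, the integrand is at least $\max\{x-2a_2u,0\}$, and $x/(2a_2)\le(t-\theta)/2$. Thus $J(\theta,t)\ge x^2/(4a_2)$, and likewise $J(t,\theta')\ge y^2/(4a_2)$. Finally, $x^2+y^2\ge(x+y)^2/2$. $\square$

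**Lemma 2.** *If $\Theta$ equals a constant $\theta$ on $S$, then $\mathbb Ee^{W_S/2}\le3$.*

*Proof.* Let $T=\sum_{i\in S}\mathcal Y_i$ and $\Lambda(t)=(t-\theta)T-|S|(b(t)-b(\theta))$, so that $W_S=\sup_t\Lambda(t)$. Fix $x\ge0$. The likelihood ratio $e^{\Lambda(t)}$ has mean one, so each event $\{\Lambda(t)>x\}$ has probability at most $e^{-x}$.

For $t>\theta$ these events have the form $\{T>z_t\}$. They are nested, so their union also has probability at most $e^{-x}$. The same holds for $t<\theta$, with events $\{T<z_t\}$. Hence $\mathbb P(W_S>x)\le2e^{-x}$, and $\mathbb Ee^{W_S/2}\le1+\int_1^\infty2v^{-2}\,dv=3$. $\square$

## 2 Discussion

The proof of Theorem 1.1 uses nothing from this section, which compares it with earlier work and examines its hypotheses. We write $B=\|\mathcal C\|_{\max}$.

### 2.1 Exponential family model

The closest earlier arguments are those of Hu [1], of Wang and Zeng [2, Theorem 2] for least squares, and of Flynn and Perry [3] for matrices. They follow the scheme of Bickel and Chen [4]: solve for the core, build a population criterion from confusion matrices, show that its maximum is well separated, and prove uniform convergence to it. Brault, Keribin and Mariadassou [5] use a related scheme for asymptotic results on exponential family matrices with a compact parameter set.

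Identity (3) replaces that scheme. It needs no formula for the fitted core, no Legendre transform and no population criterion. It also avoids a delicate step, inequality (7) of [1]. There the derivative of the Legendre transform is bounded by $B$ at the true means, although the bound is needed out to the empirical block means.

The intermediate bound (4) is stronger than (1). Its exponent is linear in $\epsilon$, and it does not use sub-Gaussianity, so it also covers Poisson entries.

The ingredients have precedents.

- The pairing in step 1 is an entrywise form of the count in [1, Lemma 1].
- The bound of $R^2$ cells is familiar from least squares risk bounds such as [2, Theorem 1].
- The quantity $J/2$ is the Bhattacharyya distance. Comparison with a midpoint is standard in the Hellinger analysis of the MLE, where one averages densities rather than natural parameters [6]. Golubev and Spokoiny [7] bound exponential moments of a likelihood ratio offset by such a distance.
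- The tail bound in Lemma 2 is the classical Chernoff bound for exponential families; see, for example, [8].

What this note adds is their combination through (3).

### 2.2 Least squares and other mean models

The criterion $\mathcal L$ can also be used when only the mean is correctly specified.

**Proposition 2.1.** *Let the entries be independent and $\sigma$-sub-Gaussian with means $b'(\Theta_i)$, where $b$ is convex and $C^2$, and let the true cluster proportions be at least $\tau$. Restrict the fitted core entries to an interval $I$ that contains the true ones, and assume $b''\le a_2$ on $I$.*

*(a) If $b''\ge a_1>0$ on $I$, then (1) holds with $C=a_1/(384a_2)$. Here $I=\mathbb R$ is allowed.*

*(b) If $I=[-B,B]$, then (1) holds with $C=1/512$.*

*Proof.* Inequalities (2) and (3) are deterministic, and they remain valid with the supremum in $W_S$ taken over $I$.

(a) We have $\Lambda(t)\le(t-\theta)(T-\mathbb ET)-a_1|S|(t-\theta)^2/2$. So $\mathbb Ee^{\lambda\Lambda(t)}\le1$ for $\lambda=a_1/\sigma^2$. The proof of Lemma 2 now applies to $\lambda W_S$, and the exponents in (4) and (5) acquire a factor $\lambda$. Conclude with $\epsilon\delta\le4a_2^2B^2$.

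(b) Let $\mathcal E=\mathcal Y-f(\Theta)$, let $\hat\Theta$ be the fitted tensor, and let $Z$ be the maximum of $|S|^{-1/2}|\sum_{i\in S}\mathcal E_i|$ over nonempty product sets $S$. If $MCR\ge\epsilon$, then

$$\Delta\le\langle\mathcal E,\hat\Theta-\Theta\rangle\le2BZ\sqrt{RN}.$$

The first inequality follows from (2), the identity in (3) and the concavity of $\mathcal L$. The second is Cauchy–Schwarz over the blocks of each of the two tensors. Now use $R\le\tau^{-K}$ and the union bound $\mathbb P(Z\ge z)\le2^{1+\sum_kd_k}e^{-z^2/(2\sigma^2)}$. $\square$

For $b(t)=t^2/2$, part (a) gives the least squares theorem of [2] with $C=1/384$.

### 2.3 Can the conditions be weakened?

Two examples show why the hypotheses are read as in Theorem 1.1 when $C$ is to be an absolute constant.

1. *A variance bound at the true entries alone is not enough.* Take a $4\times4$ Bernoulli matrix with logistic link and clusters $\{1,2\},\{3,4\}$ on both modes. Let the core equal $B$ on its diagonal and $-B$ off it. All true variances lie in $(e^{-B}/4,e^{-B})$, while $\sigma=\tau=1/2$ and $\delta=\tanh^2(B/2)$.

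   With probability at least $(1+e^B)^{-16}$, rows 1 and 3 equal $(1,1,0,0)$ and rows 2 and 4 equal $(0,0,1,1)$. The maximizer of $F$ then has row clusters $\{1,3\},\{2,4\}$, so $MCR=1/4$. With $a_2=e^{-B}$, the right side of (1) would be $2^9\exp(-C\delta^2e^{2B}/(4B^2))$, which is smaller than this probability for large $B$.

   If $C$ may depend on $b$ and $\mathcal C$, there is no obstacle. Apply Theorem 1.1 with the maximum of $b''$ between the core entries, and absorb the squared ratio to $a_2$ into $C$.

2. *For a mean model with unrestricted core, $C$ must depend on more than $a_2$.* Let $K=1$, and let $\mathcal Y$ be Gaussian with identity covariance and mean $(B,B,-B,-B)$, where $B\ge3$. Choose $b(t)=t^2/2$ on $[-B,B]$, with $a_1\le b''\le1$ everywhere and $b''(t)=a_1$ for $|t|\ge B+a_1$. A cluster $S$ with sample mean $y$ contributes $|S|\sup_t(yt-b(t))\ge0$ to $F$.

   The event $\mathcal Y-\mathbb E\mathcal Y\in[1,2]\times[-3,-2]\times[0,1]^2$ has a fixed positive probability. On it, every cluster other than $\{1\}$ has sample mean in $[-B,B]$ and contributes at most $|S|B^2/2$. The cluster $\{1\}$ contributes at least $\sup_{t\ge B}((B+1)t-b(t))$, which tends to infinity as $a_1\to0$.

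   For each $B$ and small enough $a_1$, the maximizer on this event is therefore $\{1\},\{2,3,4\}$, and $MCR=1/4$. But $\sigma=a_2=1$ and $\delta=4B^2$, so for fixed $C$ the right side of (1) tends to zero as $B\to\infty$.
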